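# Time parallel Schwarz methods with localized and boundary controls: robust weak scalability under full observation, divergence under separated observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controls in parabolic problems usually act on a subdomain, on the boundary or at points. The optimality system then does not split into spatial eigenmodes, and the existing weak scalability analysis of the time parallel Schwarz method does not apply. We study unconstrained tracking problems with a time-independent coercive operator, observation of the whole state, and an arbitrary, possibly unbounded, control operator. Time is continuous and all intervals have length $\tau$. For self-adjoint operators, we prove weak scalability and compute the exact convergence factor that holds uniformly in the number $N$ of intervals. Averaging successive interface data gives a factor of at most $((1+e^{-\lambda\tau})/2)^{1/2}$, where $\lambda$ is the coercivity constant. This bound is independent of $N$, of the penalization parameter $\nu$ and of the control operator. For non-self-adjoint operators the plain method can diverge, but a fixed polynomial acceleration converges with the same independence. For the heat equation, the inverse rate of the plain method has exact order $\nu^{-1/2}$, $\nu^{-1/3}$ and $1$ for localized, Robin and Dirichlet controls, respectively. Finally, if the heat equation is controlled and observed on regions at positive distance, then for small $\nu$ the plain method diverges for every $N\ge2$.

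## 1. Introduction

The optimal control of a diffusion process couples a state equation running forward in time with an adjoint equation running backward. Over long horizons this system is very large, and one would like to distribute the time axis among processors. In applications the control seldom acts everywhere: a body is heated through part of its surface, or a substance is released at a few sites [24]. A useful time parallel solver must cope with such controls, and with small values of the penalization parameter $\nu$.

Several families of methods are available. Shooting and diagonalization methods are analyzed in [3, 10, 12], with explicit rates for controls acting on the whole domain. Overlapping Schwarz methods have horizon-independent rates for finite-dimensional systems [23, 26]. Those results need uniform controllability and enough overlap, and their constants depend on the norms of the matrices and on the control weight. Further decompositions in time are studied in [1, 14, 17, 19].

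The simplest nonoverlapping scheme is the time parallel Schwarz method (time PSM), which passes the state forward and the adjoint backward. Gander and Kwok [9] proved that these transmission conditions give convergence on two intervals, and observed that they are Robin conditions for a second-order equation in time. Also for two intervals, Kwok [16] treated optimized conditions by energy estimates, Gander and Lu [11] optimized a relaxation parameter, and Cocquet and Lu [5] considered controllability problems.

A method is weakly scalable if its convergence factor stays below one, uniformly, as subdomains of fixed size are added. For decompositions in space, see [2, 4]. Lu and Vanzan [20] established this property for the time PSM when control and observation act on the whole domain. They reduce the iteration to one block Toeplitz matrix for each spatial eigenvalue. Their bound tends to one as $\nu\to0$, and the reduction fails when the control couples the eigenmodes.

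This leaves three questions.

- Is the time PSM weakly scalable for localized, boundary and point controls, and what is its convergence factor?
- Can the convergence be made independent of $\nu$ and of the control, without overlap or a coarse space?
- Does weak scalability survive when the observation is localized too?

We answer the first two for unconstrained problems with a time-independent coercive operator $A$ and full observation. For self-adjoint $A$ and every control operator, Theorem 1 gives the exact uniform convergence factor. Under the same assumptions, Theorem 2 shows that relaxation with parameter $1/2$ gives a bound independent of $N$, $\nu$ and the control operator. Theorem 3 obtains this independence for non-self-adjoint $A$, such as advection–diffusion operators, by polynomial acceleration. No controllability is assumed. For the heat equation, Theorem 4 determines how the plain method depends on $\nu$. Theorem 5 answers the third question negatively, for separated regions and small $\nu$.

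The main idea is to measure interface data in a norm given by the local control problem. In this norm the iteration operator is the linearization of a self-adjoint quadratic pencil that is nonnegative on the real axis. The numerical range of this pencil replaces the eigendecomposition.

Section 2 introduces the problem and the iteration operator. Section 3 contains the scalability analysis, Section 4 treats the heat equation, and Section 5 concludes.

## 2. Model problem

Let $H$ and $U$ be Hilbert spaces, complexified if necessary. We write $(\cdot,\cdot)$ and $|\cdot|$ for the inner product and norm of either. For $\nu>0$, $y_0\in H$ and $\hat y\in L^2(0,T;H)$, consider

$$\min\ \frac12\int_0^T |y-\hat y|^2+\nu|u|^2\,dt\qquad\text{subject to}\qquad \dot y+Ay=Bu,\quad y(0)=y_0. \tag{1}$$

We assume that $A$ is the operator of a densely defined closed sectorial form, with $\operatorname{Re}(Av,v)\ge\lambda|v|^2$ for some $\lambda>0$. The control operator is specified through its adjoint, and **the only assumption on it is that $B^*:D(A^*)\to U$ is bounded**. We set

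$$\gamma:=\sup_{\omega\in\mathbb R}\|(i\omega+A^*)(i\omega-A^*)^{-1}\|\ \ge1 .$$

If $A$ is self-adjoint, then $\gamma=1$. If the numerical range of $A$ lies in the sector $|\arg z|\le\vartheta<\pi/2$, then $\gamma\le1+2/\cos\vartheta$.

### 2.1. Time parallel Schwarz method

Fix $\tau>0$, and let $t_n=n\tau$ and $T=N\tau$ with $N\ge2$. On the reference interval $(0,\tau)$ define

$$\mathcal W:=H^1(0,\tau;H)\cap L^2(0,\tau;D(A^*)),\qquad V:=[H,D(A^*)]_{1/2},\qquad \mathcal Lp:=\dot p-A^*p .$$

We use the trace theorem and maximal regularity [7, 18]: the map $p\mapsto(p(0),p(\tau))$ is bounded from $\mathcal W$ onto $V\times V$, and $p\mapsto(\mathcal Lp,p(\tau))$ is an isomorphism from $\mathcal W$ onto $L^2(0,\tau;H)\times V$.

On each interval, the state equation is understood by transposition:

$$\langle y(\tau),\phi(\tau)\rangle-\langle y(0),\phi(0)\rangle=\int_0^\tau (y,\mathcal L\phi)+(u,B^*\phi)\,dt\qquad\text{for all }\phi\in\mathcal W. \tag{2}$$

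Given $y(0)\in V'$ and $u\in L^2(0,\tau;U)$, this determines $y\in L^2(0,\tau;H)$ and $y(\tau)\in V'$. The optimality system of (1) is

$$\dot y+Ay=Bu,\qquad u=\nu^{-1}B^*p,\qquad \mathcal Lp=y-\hat y, \tag{3}$$

with $y(0)=y_0$ and $p(T)=0$.

At iteration $\ell$, the time PSM solves (3) on all intervals $(t_{n-1},t_n)$ in parallel, with

$$y_n^\ell(t_{n-1})=y_{n-1}^{\ell-1}(t_{n-1}),\qquad p_n^\ell(t_n)=p_{n+1}^{\ell-1}(t_n).$$

The conditions at $0$ and $T$ are kept. The *averaged* time PSM performs the same solves, but its new interface data are the mean of the old data and the traces just computed.

### 2.2. Iteration operator

Consider the form

$$a(p,\phi):=\int_0^\tau(\mathcal Lp,\mathcal L\phi)+\nu^{-1}(B^*p,B^*\phi)\,dt,\qquad a[p]:=a(p,p).$$

It is bounded on $\mathcal W$ and coercive on the subspace $p(\tau)=0$. Inserting $y=\mathcal Lp+\hat y$ and $u=\nu^{-1}B^*p$ in (2), we see from the Lax–Milgram lemma that the local problems are well posed. The errors solve them with $\hat y=0$, that is,

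$$a(p,\phi)=\langle y(\tau),\phi(\tau)\rangle-\langle y(0),\phi(0)\rangle\qquad\text{for all }\phi\in\mathcal W. \tag{4}$$

In particular, the adjoint error attains the minimum

$$\mathcal E(v,w):=\min\{a[p]:\ p(0)=v,\ p(\tau)=w\}$$

for its own end values.

By coercivity, $\|v\|:=\mathcal E(v,0)^{1/2}$ is an equivalent Hilbert norm on $V$. **We equip $V$ with this norm.** Its inner product $(\cdot,\cdot)_V$ is used for adjoints of operators on $V$ and for the product spaces below. There are bounded operators $E$ and $W=W^*$ on $V$ such that

$$\mathcal E(v,w)=\|v\|^2-2\operatorname{Re}(Ev,w)_V+(Ww,w)_V=\|v-E^*w\|^2+(Gw,w)_V, \tag{5}$$

where $G:=W-EE^*$. Since $\mathcal E\ge0$, we have $0\le G\le W$ and $\|E\|^2\le\|W\|$.

Let $\xi,\xi'\in V$ be the Riesz representatives of $y(0),y(\tau)$, and let $v=p(0)$ and $w=p(\tau)$. Polarizing (5) and comparing with (4) gives $\xi=E^*w-v$ and $\xi'=Ww-Ev$. Hence

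$$\xi'=E\xi+Gw,\qquad v=-\xi+E^*w .$$

Let $\xi_n$ represent the error in the state datum at $t_n$, and let $\eta_n$ be the error in the adjoint datum. Put $e=(\xi,\eta)\in V^{N-1}\times V^{N-1}$. With the shift $(S\xi)_n=\xi_{n-1}$, where $\xi_0=0$, the time PSM reads

$$e^\ell=T_Ne^{\ell-1},\qquad T_N=\begin{pmatrix}SE&G\\-I&S^*E^*\end{pmatrix}. \tag{6}$$

The averaged method has iteration operator $(I+T_N)/2$.

Although the norm depends on $\nu$ and $B$, it controls the error in the norm of the cost functional. Indeed, let $(y^{\ell+1},u^{\ell+1})$ be the concatenated local solutions computed from data with error $e^\ell$. Summing (5) over the intervals gives

$$\int_0^T|y-y^{\ell+1}|^2+\nu|u-u^{\ell+1}|^2\,dt=\|\xi^\ell\|^2+(G\eta^\ell,\eta^\ell)_V\le\max\{1,\|W\|\}\,\|e^\ell\|^2. \tag{7}$$

## 3. Scalability analysis

A bound on the spectral radius does not exclude a transient whose length grows with $N$. We therefore work with the *uniform convergence factor*

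$$\rho:=\lim_{\ell\to\infty}\Big(\sup_{N\ge2}\|T_N^\ell\|\Big)^{1/\ell},$$

and call the method weakly scalable if $\rho<1$. This number is unchanged by an equivalent renorming of $V$. It bounds the spectral radius of every $T_N$, so $\rho<1$ implies weak scalability in the sense of [20].

### 3.1. Analysis with a quadratic pencil

Eliminating $\xi$ from $z-T_N$ leads to the pencil

$$\mathcal P(z):=(z-SE)(z-S^*E^*)+G .$$

For a unit vector $\eta\in V^{N-1}$, the monic quadratic $(\mathcal P(z)\eta,\eta)_V$ is nonnegative for real $z$. It therefore equals $(z-z_\eta)(z-\bar z_\eta)$, where

$$\operatorname{Re}z_\eta=\operatorname{Re}(SE\eta,\eta)_V,\qquad |z_\eta|^2=\|S^*E^*\eta\|^2+(G\eta,\eta)_V\le(W\eta,\eta)_V .$$

Let $Z_N$ be the closure of the set of all these roots. Then

$$Z_N\subset\{z:\ |z|^2\le\|W\|,\ |\operatorname{Re}z|\le\|E\|\}. \tag{8}$$

The next lemma applies the classical numerical range estimate for operator polynomials [21].

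**Lemma 1.** *The spectrum of $T_N$ lies in $Z_N$. For every polynomial $f$ and every contour $\mathcal C$ winding once around $Z_N$,*

$$\|f(T_N)\|\le\frac1{2\pi}\int_{\mathcal C}|f(z)|\,\frac{1+(|z|+\|E\|)^2}{\operatorname{dist}(z,Z_N)^2}\,|dz| .$$

*Proof.* We have $|(\mathcal P(z)\eta,\eta)_V|\ge\operatorname{dist}(z,Z_N)^2\|\eta\|^2$. For $z\notin Z_N$, both $\mathcal P(z)$ and its adjoint are thus bounded below, and $\|\mathcal P(z)^{-1}\|\le\operatorname{dist}(z,Z_N)^{-2}$. Block elimination gives

$$(z-T_N)^{-1}=\begin{pmatrix}0&I\\0&0\end{pmatrix}+\begin{pmatrix}z-S^*E^*\\-I\end{pmatrix}\mathcal P(z)^{-1}\begin{pmatrix}I&SE-z\end{pmatrix}.$$

Insert this in Cauchy's formula. The constant term integrates to zero. ∎

We also need a stability estimate whose constant involves neither $B$ nor $\nu$. Set $\alpha:=\lambda\tau/(1+\lambda\tau)$.

**Lemma 2.** *Let $p_1,\dots,p_N\in\mathcal W$ satisfy $p_N(\tau)=0$ and $|p_n(\tau)|\le|p_{n+1}(0)|$ for $n<N$. Then*

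$$\alpha^2\sum_n\|p_n(0)\|^2\le\sum_na[p_n].$$

*Proof.* On each interval,

$$-\operatorname{Re}\int_0^\tau(\mathcal Lp_n,p_n)\,dt\ge\lambda\|p_n\|_{L^2}^2+\tfrac12\big(|p_n(0)|^2-|p_n(\tau)|^2\big).$$

The boundary terms have a nonnegative sum. The Cauchy–Schwarz inequality then gives $\lambda^2\sum_n\|p_n\|^2_{L^2}\le\sum_na[p_n]$. The function $(1-t/\tau)p_n$ has end values $(p_n(0),0)$, so

$$\|p_n(0)\|\le a[(1-t/\tau)p_n]^{1/2}\le a[p_n]^{1/2}+\tau^{-1}\|p_n\|_{L^2}.$$

Minkowski's inequality completes the proof. ∎

As a first application we bound the initial error. Suppose that $y_0=0$ and that the initial interface data are zero, so that $e^0$ consists of the traces of the exact solution.

Comparison with the control $u=0$ gives $\int_0^T|y-\hat y|^2+\nu|u|^2\le\|\hat y\|_{L^2}^2$. The left side is the sum of $a[p]$ over the intervals, so Lemma 2 yields $\|\eta^0\|\le\alpha^{-1}\|\hat y\|_{L^2}$.

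Taking $\phi=p$ in (2) and summing gives $\int_0^T|y|^2+\nu|u|^2=\int_0^T(y,\hat y)\le\|\hat y\|^2_{L^2}$. Taking for $\phi$ the minimizer in $\mathcal E(\xi_n^0,0)$ gives $\|\xi_n^0\|^2\le\int_{t_n}^{t_{n+1}}|y|^2+\nu|u|^2$. Therefore

$$\|e^0\|\le\Big(2+\frac1{\lambda\tau}\Big)\|\hat y\|_{L^2(0,T;H)}. \tag{9}$$

### 3.2. Self-adjoint operators

In this subsection $A=A^*$ and $\lambda=\min\sigma(A)$. Let $R$ be the positive self-adjoint operator on $H$ defined by

$$D(R)=D(A),\qquad |Rv|^2=|Av|^2+\nu^{-1}|B^*v|^2 .$$

Then $R\ge\lambda$ and $V=D(A^{1/2})=D(R^{1/2})$. In general $R$ does not commute with $A$. For a positive operator $X$ on $H$, write $X[v]=|X^{1/2}v|^2$. Define

$$\Lambda:=R\coth(\tau R),\qquad \kappa:=\sup_{v\in V\setminus\{0\}}\frac{\Lambda[v]}{A[v]},\qquad \beta:=\sup_{v\in V\setminus\{0\}}\frac{R[v]}{A[v]} .$$

These quantities can be estimated through the $K$-functional

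$$k(\omega,v):=\min_{w\in D(A)}\big\{|v-w|^2+\omega^{-2}|Rw|^2\big\}=\big(R^2(R^2+\omega^2)^{-1}v,v\big).$$

The spectral theorem and the partial fraction expansion of $\coth$ give

$$R[v]=\frac2\pi\int_0^\infty k(\omega,v)\,d\omega,\qquad \Lambda[v]=\frac{|v|^2}\tau+\frac2\tau\sum_{j\ge1}k\Big(\frac{j\pi}\tau,v\Big). \tag{10}$$

Both forms are thus monotone in the form $|Rw|^2$. Together with $\max\{x,1/\tau\}\le x\coth(\tau x)\le x+1/\tau$, this gives

$$1\le\beta\le\big(1+\nu^{-1}\|B^*A^{-1}\|^2\big)^{1/2},\qquad \max\Big\{\beta,\frac1{\lambda\tau}\Big\}\le\kappa\le\beta+\frac1{\lambda\tau}. \tag{11}$$

In particular, $\kappa$ is finite.

**Theorem 1.** *Let $A$ be self-adjoint. For every control operator $B$ and all $\nu,\tau>0$, the time PSM for (1) is weakly scalable, with*

$$\rho=\sqrt{\frac{\kappa-1}{\kappa+1}}\in(0,1).$$

*More precisely, for all $\ell\ge1$,*

$$\rho^\ell\le\sup_N\|T_N^\ell\|\le40\,\ell^2\rho^{\ell-1},$$

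*and for all $N$,*

$$\sigma(T_N)\subset Z_N\subset\mathcal D:=\{z:\ |z|\le\rho,\ |\operatorname{Re}z|\le e^{-\lambda\tau}\}.$$

*Proof.* The cross term in $|\dot p-Ap|^2$ is a total derivative. If $p$ has end values $(v,w)$, then

$$a[p]=\int_0^\tau|\dot p|^2+|Rp|^2\,dt+A[v]-A[w].$$

The minimizer is $p(t)=\sinh(\tau R)^{-1}\big(\sinh((\tau-t)R)v+\sinh(tR)w\big)$, understood through the functional calculus. With $\Lambda_c:=R/\sinh(\tau R)$ we obtain

$$\mathcal E(v,w)=\big(\Lambda[v]+A[v]\big)-2\operatorname{Re}(\Lambda_cv,w)+\big(\Lambda[w]-A[w]\big).$$

Comparison with (5) shows that $E=E^*\ne0$ and that

$$\|E\|=\sup_v\frac{\Lambda_c[v]}{\Lambda[v]+A[v]}\le\frac{\lambda/\sinh(\lambda\tau)}{\lambda\coth(\lambda\tau)+\lambda}=e^{-\lambda\tau},\qquad \|W\|=\sup_v\frac{\Lambda[v]-A[v]}{\Lambda[v]+A[v]}=\frac{\kappa-1}{\kappa+1}.$$

Put $r=\|W\|^{1/2}$, so that $0<\|E\|\le r<1$.

For the upper bound, apply Lemma 1 to $f(z)=z^\ell$ on the circle $|z|=r(1+1/\ell)$. There $1+(|z|+\|E\|)^2\le10$, and $\operatorname{dist}(z,Z_N)\ge r/\ell$ by (8). Since $(1+1/\ell)^{\ell+1}\le4$, we get $\|T_N^\ell\|\le40\ell^2r^{\ell-1}$.

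For the lower bound, let $T_\infty$ be the Laurent operator obtained from (6) by taking $S$ to be the bilateral shift. On vectors supported far from both ends, $T_N^\ell$ agrees with $T_\infty^\ell$. Hence $\sup_N\|T_N^\ell\|\ge\|T_\infty^\ell\|\ge\|F^\ell\|$, where $F$ is the value of the symbol at $S=i$:

$$F=\begin{pmatrix}iE&G\\-I&-iE\end{pmatrix},\qquad F^2=\begin{pmatrix}-W&i(EG-GE)\\0&-W\end{pmatrix}.$$

The spectral radius of $F$ is therefore $r$, and $\|F^\ell\|\ge r^\ell$. Thus $\rho=r$, and (8) gives $Z_N\subset\mathcal D$. ∎

Since $\log(1/\rho)=\operatorname{artanh}(1/\kappa)$, the asymptotic number of iterations per digit is proportional to $\kappa$ when $\kappa$ is large.

**Corollary 1.** *Let $A$ be self-adjoint. If $|B_1^*v|\le|B_2^*v|$ for all $v$, the corresponding factors satisfy $\rho_1\le\rho_2$. In particular, if $\|B\|_{U\to H}\le1$ and $\sigma=(\lambda^2+\nu^{-1})^{1/2}$, then*

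$$\rho^2\le\frac{\sigma\coth(\sigma\tau)-\lambda}{\sigma\coth(\sigma\tau)+\lambda},$$

*with equality for $B=I$.*

*Proof.* Monotonicity follows from (10). For $B=I$, the number $\kappa$ is the supremum over $x\in\sigma(A)$ of $x^{-1}\sqrt{x^2+\nu^{-1}}\,\coth\big(\tau\sqrt{x^2+\nu^{-1}}\big)$. This function is decreasing. ∎

The right side is the quantity $\widetilde\rho(1)$ of [20]. Control on the whole domain is thus the slowest case among all control regions.

As $\nu\to0$, the region $\mathcal D$ may approach the unit circle, but it stays away from $z=1$. This gives the main result.

**Theorem 2.** *Let $A$ be self-adjoint and let $\theta:=\big((1+e^{-\lambda\tau})/2\big)^{1/2}<1$. For every control operator $B$, every $\nu>0$, every $N\ge2$ and every $\ell\ge1$,*

$$\Big\|\Big(\frac{I+T_N}2\Big)^\ell\Big\|\le74\,\ell^2\theta^{\ell-1}.$$

*If $y_0=0$, the averaged time PSM for (1), started from zero interface data, satisfies*

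$$\Big(\int_0^T|y-y^{\ell+1}|^2+\nu|u-u^{\ell+1}|^2dt\Big)^{1/2}\le74\Big(2+\frac1{\lambda\tau}\Big)\ell^2\theta^{\ell-1}\|\hat y\|_{L^2(0,T;H)} .$$

*Proof.* For $z\in\mathcal D$ we have $|1+z|^2\le2+2e^{-\lambda\tau}=4\theta^2$. Apply Lemma 1 to $f(z)=((1+z)/2)^\ell$ on the circle $|1+z|=2\theta(1+1/\ell)$. There $|z|\le5$ and $\operatorname{dist}(z,Z_N)\ge2\theta/\ell$. The norm is therefore at most

$$2\theta^{\ell+1}\Big(1+\frac1\ell\Big)^{\ell+1}\frac{37\,\ell^2}{4\theta^2}\le74\,\ell^2\theta^{\ell-1}.$$

The second claim follows from (7) and (9). ∎

### 3.3. Non-self-adjoint operators

The plain method can diverge when $A$ is coercive but not self-adjoint. Take

$$A=\begin{pmatrix}1&4\\-4&1\end{pmatrix},\qquad M:=\nu^{-1}BB^*=\begin{pmatrix}3&0\\0&163\end{pmatrix},\qquad Q=\begin{pmatrix}3&-2\\-2&11\end{pmatrix},\qquad \Pi=\begin{pmatrix}5&2\\2&13\end{pmatrix}.$$

The matrices $Q$ and $\Pi$ are positive definite, and

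$$Q^2+AQ+QA^*=M=\Pi^2-A\Pi-\Pi A^* .$$

For $N=2$, the first local problem maps $p(t_1)$ to $y(t_1)$, and the second maps $y(t_1)$ to $p(t_1)$. These maps solve Riccati differential equations in $\tau$, and they tend to $Q$ and $-\Pi^{-1}$ as $\tau\to\infty$. For $v=(1,-1)^\top$ we have $Q[v]/\Pi[v]=9/7$. Hence the spectral radius of $T_2$ exceeds one for large $\tau$.

Uniform convergence is restored by a semi-iterative method in the sense of [8]. Given $f(z)=\sum_{j=0}^mf_jz^j$ with $f(1)=1$, one *cycle* performs $m$ steps of the time PSM. It then restarts from the combination of the $m+1$ interface iterates with weights $f_j$. A cycle multiplies the error by $f(T_N)$.

**Theorem 3.** *Let $A$ be as in Section 2 and let $\tau>0$. There is a real polynomial $f$ with $f(1)=1$, depending only on an upper bound for $\gamma$ and a lower bound for $\lambda\tau$, such that*

$$\|f(T_N)\|\le\tfrac12$$

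*for every control operator $B$, every $\nu>0$ and every $N\ge2$. For $y_0=0$ and zero initial interface data, the local solutions after $j$ cycles have error at most $\gamma\big(2+\frac1{\lambda\tau}\big)2^{-j}\|\hat y\|_{L^2}$ in the norm of Theorem 2.*

*Proof.* We first show that $\|W\|\le\gamma^2$. Let $p$ be the minimizer in $\mathcal E(v,0)$. Extend it by zero for $t>\tau$ and by $e^{tA^*}v$ for $t<0$. The extension lies in $H^1(\mathbb R;H)\cap L^2(\mathbb R;D(A^*))$, and $\mathcal Lp$ vanishes outside $(0,\tau)$. Plancherel's theorem gives

$$\int_0^\tau|\dot p+A^*p|^2dt\le\gamma^2\int_0^\tau|\mathcal Lp|^2dt .$$

The reflected function $p(\tau-\cdot)$ has end values $(0,v)$. Hence

$$(Wv,v)_V=\mathcal E(0,v)\le a[p(\tau-\cdot)]\le\gamma^2a[p]=\gamma^2\|v\|^2 .$$

Next we separate $Z_N$ from the ray $[1,\infty)$. Let $x\ge1$, let $\eta\in V^{N-1}$ be a unit vector, and put $\eta_N=0$. Let $p_1$ be the minimizer in $\mathcal E(E^*\eta_1,\eta_1)$. For $1\le n<N$, let $p_{n+1}$ be the minimizer in $\mathcal E(x\eta_n,\eta_{n+1})$. These functions satisfy the assumptions of Lemma 2. By (5),

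$$\alpha^2x^2\le\sum_na[p_n]=\|(x-S^*E^*)\eta\|^2+(G\eta,\eta)_V=|x-z_\eta|^2 .$$

Consequently

$$Z_N\subset\mathcal K:=\{z:\ |z|\le\gamma,\ |1-tz|\ge\alpha\ \text{ for all }t\in[0,1]\}.$$

The set $\mathcal K$ is compact, symmetric about the real axis, and star-shaped with respect to $0$. So is its closed $\alpha/2$-neighborhood $\mathcal K'$, which does not contain $1$. The complement of $\mathcal K'\cup\{1\}$ is thus connected. For each $\varepsilon>0$, Runge's theorem gives a polynomial with $f(1)=1$ and $|f|\le\varepsilon$ on $\mathcal K'$. By symmetry we may take its coefficients real.

Fix a contour in $\mathcal K'\setminus\mathcal K$ winding once around $\mathcal K$. Since $\|E\|\le\gamma$, Lemma 1 gives $\|f(T_N)\|\le c(\gamma,\alpha)\,\varepsilon$, and we choose $\varepsilon$ to make this $1/2$. The error bound follows from (7) and (9). ∎

**Remark 1.** A conforming Galerkin discretization in space inherits the constants $\lambda$ and $\vartheta$. The bounds of Theorems 2 and 3 are therefore also independent of the spatial mesh, however the control is discretized.

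**Remark 2.** Suppose instead that $B=I$ and that only $Cy$ is observed, with $C$ bounded on $D(A)$. The substitution $\tilde y(t)=p(T-t)$, $\tilde p(t)=-\nu y(T-t)$ turns the error iteration into the one above, with $(A,B^*)$ replaced by $(A^*,C)$. The operator bounds of Theorems 1–3 thus also hold for full control and arbitrary observation.

## 4. The heat equation

Let $\Omega\subset\mathbb R^d$ be a bounded connected Lipschitz domain and let $H=L^2(\Omega)$. Constants hidden in $\lesssim$ and $\asymp$ do not depend on $\nu$ or $N$.

### 4.1. Dependence on the penalization parameter

Let $\Omega_c\subset\Omega$ have positive measure, and let $\Gamma\subset\partial\Omega$ have positive surface measure. We consider four controls.

- **(a) Localized control.** $A$ is the Dirichlet Laplacian and $B^*p=p|_{\Omega_c}$.
- **(b) Robin or Neumann control.** The equation is $\partial_ty-\Delta y+c_0y=0$ with $\partial_ny+c_1y=1_\Gamma u$. The constants satisfy $c_0,c_1\ge0$ and $c_0+c_1>0$. Here $B^*p=p|_\Gamma$.
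- **(c) Dirichlet control.** The boundary condition is $y=1_\Gamma u$ with $U=L^2(\Gamma)$. Here $A$ is the Dirichlet Laplacian and $B^*p=-\partial_np|_\Gamma$, which is bounded on $D(A)$ by [22, Theorem 4.24].
- **(d) Point control.** Here $d=3$, $A$ is the Dirichlet Laplacian, and $B^*p=(p(x_j))_j$ for finitely many interior points $x_j$.

**Theorem 4.** *With observation on all of $\Omega$, for $0<\nu\le1$ and uniformly in $\tau>0$,*

$$\kappa\asymp\frac1{\lambda\tau}+\begin{cases}\nu^{-1/2}&\text{in case (a)},\\ \nu^{-1/3}&\text{in case (b)},\\ 1&\text{in cases (c) and (d)}.\end{cases}$$

*In cases (c) and (d), for fixed $\tau$, the factor $\rho$ of the plain time PSM is therefore bounded away from one as $\nu\to0$.*

*Proof.* By (11), it suffices to find the order of $\beta$, and we know that $\beta\ge1$.

*Lower bounds.* Let $s=0$ in case (a) and $s=1/4$ in case (b), and put $\omega_0=\nu^{-1/(2-2s)}$. In both cases,

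$$|B^*h|\lesssim|h|^{1-s}|Ah|^s\qquad\text{for }h\in D(A).$$

In case (b) this follows from $\|h\|^2_{L^2(\partial\Omega)}\lesssim|h|\,\|h\|_{H^1}$ and $\|h\|_{H^1}^2\lesssim|h|\,|Ah|$.

Fix $v\in D(A)$ with $B^*v\ne0$. For $\omega\ge1$, let $w$ attain $k=k(\omega,v)$. Then

$$|v-w|\le k^{1/2},\qquad |Aw|\le\omega k^{1/2},\qquad |B^*w|\le\nu^{1/2}\omega k^{1/2}.$$

Also $\omega^2k\ge\min_h\{|v-h|^2+|Ah|^2\}>0$, so $|A(v-w)|\lesssim\omega k^{1/2}$. It follows that

$$|B^*v|\lesssim(\omega^s+\nu^{1/2}\omega)\,k^{1/2}.$$

Thus $k\gtrsim\omega^{-2s}$ for $1\le\omega\le\omega_0$. By (10) and $\beta\ge1$, we get $\beta\gtrsim\omega_0^{1-2s}$. This is $\nu^{-1/2}$ in case (a) and $\nu^{-1/3}$ in case (b).

*Upper bounds.* Case (a) follows from (11). In the other cases, let $\Sigma$ be $\partial\Omega$, together with the points $x_j$ in case (d), and let $r(x)=\operatorname{dist}(x,\Sigma)$. For $v\in V$, let $k_0(\omega,v)$ be the $K$-functional for $B=0$. Its minimizer is $w=\omega^2(\omega^2+A^2)^{-1}v$, and

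$$\frac2\pi\int_0^\infty k_0(\omega,v)\,d\omega=A[v],\qquad A[w]\le A[v].$$

Put $\delta=\omega^{-1/2}$. Choose a smooth cutoff $0\le\zeta\le1$ that vanishes for $r\le\delta$ and equals one for $r\ge2\delta$, with $\delta|\nabla\zeta|+\delta^2|\Delta\zeta|\lesssim1$. By interior regularity, $\zeta w\in D(A)$ and $B^*(\zeta w)=0$. Moreover,

$$A(\zeta w)=\zeta Aw-2\nabla\zeta\cdot\nabla w-w\Delta\zeta,$$

and Caccioppoli's inequality gives

$$\int_{\delta\le r\le2\delta}|\nabla w|^2\lesssim\delta^{-2}\int_{r<3\delta}|w|^2+\delta^2|Aw|^2 .$$

Using $\zeta w$ as a competitor, and writing $w=v-(v-w)$ on $\{r<3\delta\}$, we obtain

$$k(\omega,v)\lesssim k_0(\omega,v)+\int_{r<3\omega^{-1/2}}|v|^2\,dx. \tag{12}$$

In cases (c) and (d), integration over $\omega>0$ gives

$$R[v]\lesssim A[v]+\int_\Omega\frac{|v|^2}{r^2}\,dx\lesssim A[v].$$

The last step uses Hardy's inequalities on $H_0^1(\Omega)$, for the distance to a Lipschitz boundary and for the distance to a point in $\mathbb R^3$.

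In case (b), the integral in (12) is $\lesssim\omega^{-1/2}A[v]$, by the trace inequality on boundary strips. We use this for $\omega\le\omega_0=\nu^{-2/3}$. For $\omega>\omega_0$, the competitor $w$ gives $k-k_0\lesssim\nu^{-1}\omega^{-2}A[v]$. Hence

$$R[v]\lesssim\big(1+\omega_0^{1/2}+\nu^{-1}\omega_0^{-1}\big)A[v]\lesssim\nu^{-1/3}A[v].\qquad∎$$

### 4.2. Separated control and observation

Let $A$ be the Dirichlet Laplacian, and let $\Omega_c,\Omega_o\subset\Omega$ be nonempty open sets at positive distance. Let $B$ be extension by zero from $\Omega_c$, and let $C$ be restriction to $\Omega_o$. We replace $|y-\hat y|$ by $|Cy-\hat y|$ in (1). The adjoint equation becomes $\mathcal Lp=C^*(Cy-\hat y)$, and we now take the interface data in $H$.

On $(0,\tau)$ define

$$\Phi u=\int_0^\tau e^{-(\tau-t)A}Bu(t)\,dt,\qquad(\Psi\xi)(t)=Ce^{-tA}\xi,\qquad(Ku)(t)=\int_0^tCe^{-(t-t')A}Bu(t')\,dt' .$$

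The local error with data $y(0)=\xi$ and $p(\tau)=\eta$ satisfies

$$Cy=\Psi\xi+Ku,\qquad \nu u=\Phi^*\eta-K^*Cy,\qquad y(\tau)=e^{-\tau A}\xi+\Phi u,\qquad p(0)=e^{-\tau A}\eta-\Psi^*Cy .$$

Set $\tilde\Psi\xi=(\Psi\xi,e^{-\tau A/2}\xi)$ and $\tilde\Phi(u,h)=\Phi u+e^{-\tau A/2}h$. Solving for $u$ and $Cy$ gives the iteration operator

$$T_N=\begin{pmatrix}\tilde\Phi&0\\0&\tilde\Psi^*\end{pmatrix}\mathcal M\begin{pmatrix}\tilde\Psi&0\\0&\tilde\Phi^*\end{pmatrix},\qquad \mathcal M=\begin{pmatrix}SM_0&M_1\\-M_2&S^*M_0^*\end{pmatrix}, \tag{13}$$

where

$$M_0=\operatorname{diag}\big(-(\nu+K^*K)^{-1}K^*,\,I\big),\quad M_1=\operatorname{diag}\big((\nu+K^*K)^{-1},\,0\big),\quad M_2=\operatorname{diag}\big(\nu(\nu+KK^*)^{-1},\,0\big).$$

For $\nu\le1$ we have $\|\mathcal M\|\le2/\nu$.

Let $d_0>0$ be the infimum of the lengths of paths in $\Omega$ from $\Omega_c$ to $\Omega_o$. We need the Davies–Gaffney estimate [6] and a lower bound of Varadhan type [25]. Both are classical, and we include short proofs in the form required.

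**Lemma 3.** *For $t>0$, we have $\|Ce^{-tA}B\|\le e^{-d_0^2/(4t)}$. For each $d_1>d_0$ and all large $s$, the function $\varphi_s=(s+A)^{-1}1_{\Omega_o}$ satisfies $|B^*\varphi_s|\ge e^{-d_1\sqrt s}$.*

*Proof.* Let $\psi$ be the path distance to $\Omega_c$, truncated at $d_0$. Solutions of the heat equation satisfy $\frac d{dt}|e^{b\psi}y|^2\le2b^2|e^{b\psi}y|^2$. Hence $\|Ce^{-tA}B\|\le e^{b^2t-bd_0}$, and we take $b=d_0/(2t)$.

For the second claim, choose a path of length $l<d_1$ from $\Omega_o$ to $\Omega_c$. Choose small $r,\varepsilon>0$ with $(1+\varepsilon)\big(l/(1-\varepsilon)+r\big)<d_1$. We also require the closed balls of radius $2r$ centered on the path to lie in $\Omega$, the first in $\Omega_o$ and the last in $\Omega_c$.

Comparison with a multiple of a fixed bump function gives $\varphi_s\gtrsim1/s$ on the first ball. Put $b=(1+\varepsilon)\sqrt s$ and let $x_0$ be on the path. For large $s$, the function $e^{-b|x-x_0|}-e^{-2br}$ is a subsolution of $s-\Delta$ on the annulus $\varepsilon r<|x-x_0|<2r$. By the maximum principle, $\varphi_s\ge m$ on $|x-x_0|\le\varepsilon r$ implies $\varphi_s\ge\frac m2e^{-br}$ on $|x-x_0|\le r$.

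We can now advance the center by $(1-\varepsilon)r$ and repeat. After at most $1+l/((1-\varepsilon)r)$ steps we reach the end of the path, which gives the claim. ∎

**Theorem 5.** *Let $\Omega_c$ and $\Omega_o$ be nonempty open sets at positive distance, let $\tau>0$, and let $0<q<1/8$. There is $\nu_0>0$ such that, for all $\nu<\nu_0$ and all $N\ge2$, the operator $T_N$ has an eigenvalue of modulus at least $\nu^{-q}$. In particular, the time PSM diverges for some initial data.*

*Proof.* We first bound a two-interval quantity from below, and then pass to all $N$ by a trace identity. Put

$$Y:=\nu^{1/2}(\nu+KK^*)^{-1/2}\,\Psi\Phi\,(\nu+K^*K)^{-1/2},\qquad\mu:=\|Y\|.$$

The singular values of $Y$ are finite-horizon versions of the invariants of Jonckheere and Silverman [15]. With $L^2$ norms in time,

$$\mu^2=\sup_{u_-\ne0}\ \frac{\min_{u_+}\big\{\|\Psi\Phi u_-+Ku_+\|^2+\nu\|u_+\|^2\big\}}{\|Ku_-\|^2+\nu\|u_-\|^2}. \tag{14}$$

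*Step 1: $\mu$ is large.* We use a control that is almost unobserved before the interface but costly afterwards. Fix $d_0<d_1<d_2$ and set

$$L=\log\nu^{-1/2},\qquad\delta=\frac{d_0^2}{4L},\qquad s=\frac{L^2}{d_2^2},\qquad g=|B^*\varphi_s|,\qquad v=\frac{B^*\varphi_s}g .$$

As $\nu\to0$, we have $\delta\to0$ and $s\delta\to\infty$, and eventually $e^{-s\tau}\le\sqrt\nu$. By Lemma 3, also $\sqrt\nu/g\to0$.

Shift time so that the interface is at $t=\delta$. Let $u_-(t)=\sqrt{2s}\,e^{-st}v$ on $(0,\delta)$, and let $u_-=0$ earlier. Then $\|u_-\|\le1$, and Lemma 3 gives $\|Ku_-\|\le\delta e^{-L}\le\sqrt\nu$. By (14), $u_-$ has a continuation $u$ whose state, starting from $y(0)=0$, satisfies

$$\int_\delta^{\delta+\tau}|Cy|^2+\nu|u|^2\,dt\le2\mu^2\nu .$$

In particular, $|y(\delta+\tau)|\lesssim1+\mu$. The state equation gives

$$\frac d{dt}\big[e^{-st}(y,\varphi_s)\big]=e^{-st}\big[g\,(u,v)-(y,1_{\Omega_o})\big].$$

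Multiply by $\sqrt{2s}$ and integrate over $(0,\delta+\tau)$. The control on $(0,\delta)$ contributes exactly $g(1-e^{-2s\delta})$. We estimate the other terms by the Cauchy–Schwarz inequality, using $|\varphi_s|\lesssim1/s$ and $e^{-s\tau}\le\sqrt\nu$ for the end term. With $c$ independent of $\nu$, this yields

$$g(1-e^{-2s\delta})\le\sqrt2\,g\mu e^{-s\delta}+c\sqrt\nu\,(1+\mu e^{-s\delta}).$$

Dividing by $g$, we obtain for small $\nu$

$$\mu\ge\tfrac12e^{s\delta}=\tfrac12\,\nu^{-d_0^2/(8d_2^2)}. \tag{15}$$

*Step 2: decay of singular values.* The operator $\mathcal H:=\tilde\Psi\tilde\Phi$ does not depend on $\nu$. We claim that its singular values satisfy $\sum_js_j(\mathcal H)^\varepsilon<\infty$ for every $\varepsilon>0$.

The Dirichlet eigenvalues satisfy $\lambda_j\gtrsim j^{2/d}$. This proves the claim for the three blocks of $\mathcal H$ that contain $e^{-\tau A/2}$. After reversing the input time, the remaining block $\Psi\Phi$ has kernel $Ce^{-(t+t')A}B$.

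For $0<h<\tau$, the part of this kernel with $t,t'<h$ gives an operator of norm at most $he^{-d_0^2/(8h)}$, by Lemma 3. The parts $\{t\ge h\}$ and $\{t<h\le t'\}$ each factor through $e^{-hA}$, with outer factors of norm at most $\sqrt\tau$. Hence

$$s_{2j-1}(\Psi\Phi)\le he^{-d_0^2/(8h)}+2\tau e^{-h\lambda_j}.$$

For large $j$, the choice $h=\lambda_j^{-1/2}$ proves the claim.

*Step 3: all $N$.* By (13), $T_N$ has the same nonzero eigenvalues as the trace class operator $\tilde T=\mathcal M\operatorname{diag}(\mathcal H,\mathcal H^*)$. Denote the eigenvalues of $\tilde T$ by $z_j$, with multiplicity, and let $z_{\max}=\max_j|z_j|$. The terms of $\tilde T^2$ containing $S^2$ or $(S^*)^2$ have zero trace. By Lidskii's theorem [13],

$$\sum_jz_j^2=\operatorname{tr}\tilde T^2=-2(N-1)\operatorname{tr}(M_1\mathcal H^*M_2\mathcal H)=-2(N-1)\|Y\|_{\mathrm{HS}}^2 .$$

Weyl's inequality [13] states that $\sum_j|z_j|^\varepsilon\le\sum_js_j(\tilde T)^\varepsilon$ for every $\varepsilon>0$. For $0<\varepsilon<2$ we deduce

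$$2(N-1)\mu^2\le\sum_j|z_j|^2\le z_{\max}^{2-\varepsilon}\Big(\frac2\nu\Big)^\varepsilon\,2(N-1)\sum_js_j(\mathcal H)^\varepsilon .$$

The factor $N-1$ cancels. By (15) and Step 2,

$$z_{\max}^{2-\varepsilon}\gtrsim\nu^{\,\varepsilon-d_0^2/(4d_2^2)}$$

uniformly in $N$. Taking $\varepsilon$ small and $d_2$ close to $d_0$ completes the proof. ∎

## 5. Conclusion

For coercive self-adjoint problems with full observation, the time PSM is weakly scalable for every control operator, and its uniform convergence factor is determined by one Rayleigh quotient. Averaging the interface data requires no additional solve and gives a bound that depends only on $\lambda\tau$. For non-self-adjoint operators, a fixed polynomial acceleration is likewise independent of $N$, $\nu$ and the control, although we have not estimated its degree. Some assumption on the observation is necessary, since separated control and observation regions make the plain method diverge for small $\nu$.

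The analysis is continuous in time and assumes exact local solves on equal intervals. It does not cover time discretization, unequal intervals, or control and observation regions that are both localized but touch or overlap.
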